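\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb}

\newcommand{\ve}[1]{{\boldsymbol{#1}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\va}{\mathbb{V}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\begin{frontmatter}
\title{Guaranteed margins for the variance and the tail of the LQG cost function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Linear Quadratic Gaussian (LQG) controller minimizes the expected cost and ignores risk. We determine how much it can lose by doing so, for continuous-time, time-invariant systems with state or output feedback and a finite or discounted infinite horizon. First, no linear controller with the same mean input lowers the standard deviation of the cost by more than a factor two, and this factor is sharp. For any causal controller, linear or not, the mean square deviation of the cost from the optimal mean is at least one twelfth of the LQG variance. Second, we consider the threshold that the cost exceeds with probability $\delta\le 1/2$. Over all systems, the largest factor by which a causal controller can lower this threshold is $(1+o(1))\pi^{-2}(\ln\ln(1/\delta))^2$ as $\delta\to0$. The same law holds for the conditional value-at-risk, and for the excess of the threshold over the optimal mean. For systems with $n$ states and small $\delta$, the largest factor is of order $\min(n,\ln\ln(1/\delta))^2$.
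\end{abstract}
\end{frontmatter}

\section{Introduction}

Linear-Quadratic-Gaussian (LQG) control judges a controller by the mean of its cost $J$. A user who runs the system only once also cares about the spread of $J$, and about the chance that $J$ exceeds a budget. Bijl et al.~\cite{Bijl} derived the variance $\va[J]$ for a given linear controller. They also gave an example in which minimizing the variance, instead of the mean, makes large costs less likely. This raises a basic question: how much can be gained by abandoning the LQG controller? We show that the gain obeys bounds that do not depend on the system, and we find the sharp ones. The variance can be lowered by a factor four at most, using linear controllers with the same mean input. The threshold exceeded with a small probability $\delta$ can be lowered by a factor of about $(\pi^{-1}\ln\ln(1/\delta))^2$ at most, even using nonlinear controllers.

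Many methods exist for designing risk-aware controllers. The cost variance is minimized in \cite{Sain,Vladimirov}, and recently, for discrete-time systems, in \cite{Teng}. Risk-sensitive control \cite{Jacobson} minimizes $\ex[e^{\theta J}]$. Long-run tail probabilities are treated in \cite{Chertkov}, the conditional value-at-risk in \cite{Chapman}, and a predictive variance constraint in \cite{Tsiamis}. To our knowledge, none of these works gives a system-independent limit on the improvement over LQG. Guarantees for the classical design are known in other senses. For instance, \cite{Hassibi} bounds the $H_\infty$ norm of least-squares estimators, and \cite{Belkina} shows that the LQ regulator is nearly optimal along sample paths over long horizons. For model errors there is famously no guarantee at all \cite{Doyle}.

Our starting point is that the LQG closed loop is the triangular part of every other linear closed loop. This lets us draw on classical operator theory. Triangular truncation is bounded in the Schatten $p$-norms for $1<p<\infty$, by results of Macaev, Gohberg and Krein \cite{GohbergKrein}. Its scalar analogue, the Riesz projection, has norm $\sqrt2$ on $L^4$ (see \cite{Hollenbeck}). On $N\times N$ matrices its norm grows like $\pi^{-1}\ln N$ \cite{Angelos,Mathias}. These facts explain our constants. Our contribution is to turn them into sharp guarantees on the cost distribution. Most of the work goes into nonlinear competitors, which have no closed-loop operator and whose cost may be heavy-tailed.

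Section~\ref{s:Problem} defines the problem and Section~\ref{s:Margins} proves the guarantees, with the help of three appendices. Section~\ref{s:Worst} constructs systems that show them to be sharp, and Section~\ref{s:Numerical} evaluates the smallest such construction. We conclude in Section~\ref{s:Conclusions}.

\section{Problem formulation}\label{s:Problem}

We study the system
\begin{equation}\label{eq:System}
d\ve{x}(t)=\big(A\ve{x}(t)+B\ve{u}(t)\big)\,dt+d\ve{w}(t),
\end{equation}
with $\ve{x}(t)\in\mathbb{R}^n$ and $\ve{w}$ a Brownian motion of intensity $V\ge0$. The initial state $\ve{x}_0$ is Gaussian, possibly degenerate, with mean $\ve{\mu}_0$. The controller measures either the state itself or the output $d\ve{y}=C\ve{x}\,dt+d\ve{v}$, with $\ve{y}(0)=0$ and $\ve{v}$ a Brownian motion of intensity $W>0$. We take $\ve{x}_0$, $\ve{w}$ and $\ve{v}$ to be independent. For weights $Q\ge0$ and $R>0$, the cost is
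\begin{equation}
J=\int_0^T e^{2\alpha t}\big(\ve{x}^TQ\ve{x}+\ve{u}^TR\ve{u}\big)\,dt .
\end{equation}
Either $T<\infty$ and $\alpha$ is arbitrary, or $T=\infty$ and $\alpha<0$.

Let $\ve{x}^0$ be the state under zero input, and let $\cY_t$ be the completed $\sigma$-field generated by the corresponding measurements up to time $t$. A controller is \textit{admissible} if, for every $t$, its input on $[0,t]$ is square integrable and $\cY_t$-measurable, and if $J<\infty$ almost surely. The measurability condition holds for every causal feedback law whose closed loop has a strong solution, however nonlinear it is and whatever memory it uses.

We assume that some admissible controller has $\ex[J]<\infty$. There is then a unique minimizer $\ve{u}_*$ of $\ex[J]$, which we call the \textit{LQG controller}. Its cost is $J_*$, and we write
\begin{equation}
m=\ex[J_*],\qquad \sigma^2=\va[J_*].
\end{equation}
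An admissible controller is \textit{linear} if $\ex[J]<\infty$ and $\ve{u}(t)$ is a mean-square limit of affine functions of the measurements up to time $t$. This includes static, dynamic and time-varying gains.

The tail of $J$ is described by
\begin{align}
q_\delta(J)&=\min\{q:\pr(J>q)\le\delta\},\\
\bar q_\delta(J)&=\frac1\delta\int_0^\delta q_{\delta'}(J)\,d\delta'\ \ge\ q_\delta(J).
\end{align}
The first is the lowest threshold that is violated with probability at most $\delta$, or value-at-risk. The second is the conditional value-at-risk.

\section{Margins of the LQG controller}\label{s:Margins}

We now compare $J_*$ with the cost $J$ of a competing controller. Table~\ref{t:Overview} lists the results and their requirements.

\begin{table}[!t]
\renewcommand{\arraystretch}{1.25}
\caption{The largest factor by which a competitor can improve on the LQG controller. The symbol $\sim$ refers to $\delta\to0$, and $p=\ln(1/\delta)$.}
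\label{t:Overview}
\centering
\begin{tabular}{|l|l|c|c|}
\hline
Criterion & Competitor & Factor & Th.\\
\hline
$\va[J]$ & linear, $\ex[\ve{u}]=\ex[\ve{u}_*]$ & $4$ & \ref{th:Variance}, \ref{th:SharpVariance}\\
\hline
$\ex[(J-m)^2]$ & admissible & $\le12$ & \ref{th:Nonlinear}\\
\hline
$q_\delta(J)$, $\bar q_\delta(J)$ & admissible & $\sim(\frac{\ln p}{\pi})^2$ & \ref{th:Ratio}, \ref{th:SharpTail}\\
\hline
$q_\delta(J)-m$ & admissible & $\sim(\frac{\ln p}{\pi})^2$ & \ref{th:Excess}, \ref{th:SharpTail}\\
\hline
\end{tabular}
\end{table}

\subsection{Notation and terminology}

For operators, $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ are the operator, Hilbert--Schmidt and nuclear norms. The standard normal distribution function is $\Phi$. Throughout, $p=\ln(1/\delta)$ and $\zeta=\Phi^{-1}(1-\delta/2)$. Note that $\zeta/\sqrt{2p}\to1$ as $\delta\to0$.

The cost equals $\|\ve{z}\|^2$, where
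\begin{equation}
\ve{z}(t)=e^{\alpha t}\big(Q^{1/2}\ve{x}(t),\,R^{1/2}\ve{u}(t)\big)
\end{equation}
lies in the space $\cH$ of square integrable signals on $[0,T]$. Let $\cM_t$ be the subspace of those $\ve{z}\in\cH$ that arise from $\ve{x}_0=0$, $\ve{w}=0$ and an input that vanishes on $[0,t]$. Its orthogonal complement $\cH_t$ is the part of the signal space that can no longer be influenced at time $t$. The projection onto $\cH_t$ is $P_t$, so $P_T=I$.

We expand $\ve{x}_0-\ve{\mu}_0$ and the noises in a sequence $\ve{\xi}$ of independent standard normal variables. A vector $g$ in the coefficient space $\cG$ is identified with the random variable $\langle g,\ve{\xi}\rangle$. The centered zero-input measurements up to time $t$ span a closed subspace $\cG_t$, with projection $\Pi_t$. By Theorem~\ref{th:Structure}, the LQG controller gives
\begin{equation}\label{eq:Triangular}
\ve{z}_*=b+U\ve{\xi},\qquad b\in\cH_0,\qquad U\cG_t\subseteq\cH_t ,
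\end{equation}
with $U$ Hilbert--Schmidt. We define
\begin{equation}
M=U^*U,\quad \lambda=\|M\|,\quad \kappa=\|M\|_2,\quad a=U^*b .
\end{equation}
Then $m=\|b\|^2+\tr M$ and $\sigma^2=2\kappa^2+4\|a\|^2$ (Theorem~\ref{th:Quadratic}). A Hilbert--Schmidt operator $L:\cG\to\cH$ is called \textit{causal} if $L^*\cH_0=\{0\}$ and $L^*\cH_t\subseteq\cG_t$ for all $t$. For a competitor we always write $\ve{d}=\ve{z}-\ve{z}_*$.

Finally, we need the gain from what is not yet known to what can no longer be changed,
\begin{equation}
\gamma=\sup_t\|P_tU(I-\Pi_t)\|\le\sqrt\lambda .
\end{equation}
Here $t$ ranges over $[0,T]$ and one extra point $0^-$, for which $P_{0^-}=P_0$, $\Pi_{0^-}=0$ and $\cY_{0^-}$ is trivial.

If $U=0$, then $J=m+\|\ve{d}\|^2\ge J_*=m$ and all bounds below are trivial. We therefore assume $U\ne0$, which implies $\gamma>0$ by Theorem~\ref{th:Dimension}.

\subsection{The cost variance}

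We begin with linear competitors. If $\ve{\mu}_0=0$, then $\ex[\ve{u}_*]=0$, and the next theorem covers every linear feedback law without an offset.

\begin{thm}\label{th:Variance}
Every linear controller with $\ex[\ve{u}]=\ex[\ve{u}_*]$ satisfies
\begin{equation}
\cov(J,J_*)\ge\tfrac12\va[J_*]\quad\text{and}\quad \va[J_*]\le4\va[J].
\end{equation}
\end{thm}
\begin{pf}
By Theorem~\ref{th:Structure}, $\ve{z}=b+(U+L)\ve{\xi}$ with $L$ causal. In particular $L^*b=0$. Theorems~\ref{th:Quadratic} and~\ref{th:Trace} give
\begin{align}
\cov(J,J_*)&=2\|(U+L)U^*\|_2^2+4\|a\|^2\nonumber\\
&\ge\kappa^2+4\|a\|^2\ge\sigma^2/2 .
\end{align}
The second claim follows from the Cauchy--Schwarz inequality.
\end{pf}

A nonlinear controller can make the variance as small as it likes by wasting effort. For instance, take $B=0$, $T<\infty$ and state feedback. Just before time $T$ the controller can top up the cost to a large constant. A bound for nonlinear controllers must therefore involve the mean as well.

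\begin{thm}\label{th:Nonlinear}
Every admissible controller satisfies
\begin{align}
\va[J_*]&\le12\,\ex[(J-m)^2],\label{eq:Twelve}\\
\ln\ex[e^{\theta J}]&\ge\theta m+\frac{\theta^2}{2}\,\frac{\va[J_*]}{4}\quad\text{for all }\theta>0.\label{eq:Exponential}
\end{align}
\end{thm}
\begin{pf}
Fix $h\in\cG$ and $\tau\ge0$. Let $\tilde\pr$ be the law under which $\ve{\xi}$ has mean $h$ and covariance $I+\tau M$. It is equivalent to $\pr$, because $M$ has finite trace. We first show that
\begin{equation}\label{eq:Tilted}
\tilde\ex[J]-m\ge2\langle a,h\rangle+\frac{\tau\kappa^2}{2}\Big(1+\frac1{1+\tau\lambda}\Big).
\end{equation}
We may assume $\tilde\ex[J]<\infty$. Let $c+L(\ve{\xi}-h)$ be the orthogonal projection of $\ve{d}$, in $L^2(\tilde\pr;\cH)$, onto the affine functions of $\ve{\xi}$. Since $P_0\ve{d}=0$, we have $c\perp\cH_0$ and $L^*\cH_0=\{0\}$. For $k\in\cH_t$, the variable $\langle k,\ve{d}\rangle$ is $\cY_t$-measurable. Under the Gaussian law $\tilde\pr$ it is hence independent of every linear functional that is uncorrelated with $\cG_t$. So $L^*k\in\cG_t$, and $L$ is causal.

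Because $\ve{z}_*$ is affine, projecting does not increase the expected cost. This gives
\begin{align}
\tilde\ex[J]\ge{}&\|b+Uh+c\|^2+\|U+L\|_2^2\nonumber\\
&+\tau\|(U+L)U^*\|_2^2 .
\end{align}
The first term is at least $\|b\|^2+2\langle a,h\rangle$. The second equals $\tr M+\|L\|_2^2$ by Theorem~\ref{th:Structure}. Put $\ell=\|LU^*\|_2$, so that $\|L\|_2^2\ge\ell^2/\lambda$. Theorem~\ref{th:Trace} now yields
\begin{equation}
\tilde\ex[J]-m\ge2\langle a,h\rangle+\frac{\tau\kappa^2}{2}+\frac{\ell^2}{\lambda}+\tau\Big(\ell-\frac\kappa{\sqrt2}\Big)^2 .
\end{equation}
Minimizing over $\ell$ proves \eqref{eq:Tilted}.

Next, put $D=\ex[(J-m)^2]$ and $\chi=\ex[(d\tilde\pr/d\pr)^2]$, so that $(\tilde\ex[J]-m)^2\le\chi D$. We make two choices. For $\tau=0$ and $h=a/\|a\|$ we have $\chi=e$. This gives $4\|a\|^2\le eD\le3D$, which also holds if $a=0$. For $h=0$ and $\tau=4/(5\kappa)$ we have
\begin{equation}
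\chi=\det(I-\tau^2M^2)^{-1/2}\le(1-\tau^2\kappa^2)^{-1/2}=\tfrac53 .
\end{equation}
Since $\lambda\le\kappa$, the right side of \eqref{eq:Tilted} is then at least $28\kappa/45$. Hence $2\kappa^2\le9D$. Adding the two bounds proves \eqref{eq:Twelve}.

Finally, the relative entropy of $\tilde\pr$ with respect to $\pr$ is
\begin{align}
H&=\tfrac12\|h\|^2+\tfrac12\tr\big(\tau M-\ln(I+\tau M)\big)\nonumber\\
&\le\tfrac12\|h\|^2+\tfrac14\tau^2\kappa^2 ,
\end{align}
and Jensen's inequality gives $\ln\ex[e^{\theta J}]\ge\theta\tilde\ex[J]-H$. With $h=2\theta a$ and $\tau=\theta$, the right side is at least $\theta m+\theta^2(2\|a\|^2+\kappa^2/4)$. This implies \eqref{eq:Exponential}.
\end{pf}

In words, \eqref{eq:Exponential} says that no controller looks better to a risk-sensitive user than a Gaussian cost with the LQG mean and half the LQG standard deviation.

\subsection{The cost threshold}

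Lower bounds on moments say little about $q_\delta(J)$, since a controller may give up completely on an event of probability $\delta$. We therefore bound the threshold directly.

\begin{thm}\label{th:Lower}
Let $\delta\le1/2$. For every admissible controller, $q=q_\delta(J)$ satisfies
\begin{align}
q&\ge\zeta^2\gamma^2,\label{eq:LowA}\\
q&\ge m-2\sigma-3\lambda .\label{eq:LowB}
\end{align}
If $\varrho=\Phi^{-1}(1-\delta)-1$ is nonnegative, then
\begin{equation}\label{eq:LowC}
q\ge m-5\sigma+\varrho^2\gamma^2 .
\end{equation}
If $25\le p'\le\min\{p,(\sigma/(32\lambda))^2\}$, then
\begin{equation}\label{eq:LowD}
q\ge m+\sigma\sqrt{p'}/8 .
\end{equation}
\end{thm}
\begin{pf}
Fix $t$ and a unit vector $g$ with $\Pi_tg=0$. Write $\eta=\langle g,\ve{\xi}\rangle$. For a unit vector $k\in\cH_t$ we have
\begin{equation}
J\ge\langle k,\ve{z}\rangle^2=\big(\langle k,Ug\rangle\,\eta+Y\big)^2 .
\end{equation}
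Here $Y$ is independent of $\eta$, because $P_t\ve{d}$ is $\cY_t$-measurable. Shifting a centered normal variable cannot make its absolute value stochastically smaller. So $q\ge\zeta^2\langle k,Ug\rangle^2$, and the supremum over $t$, $g$ and $k$ gives \eqref{eq:LowA}.

By Cantelli's inequality, $\pr(J_*<m-2\sigma)\le1/5$. By Theorem~\ref{th:Pathwise}, $\pr(J<J_*-3\lambda)\le e^{-3/2}$. These add up to less than $1/2$, which proves \eqref{eq:LowB}.

For \eqref{eq:LowC}, we regard $\ve{d}$ and $J$ as functions of $\ve{\xi}$ and shift the noise by $\pm\varrho g$. Such shifts preserve null sets. Define
\begin{equation}
\ve{d}_\pm=\ve{d}(\ve{\xi}\pm\varrho g)\pm\varrho(I-P_t)Ug .
\end{equation}
Both signals belong to the class $\cD$ of Appendix~\ref{s:Causal}, and
\begin{equation}
J(\ve{\xi}\pm\varrho g)=\|\ve{z}_*+\ve{d}_\pm\pm\varrho P_tUg\|^2 .
\end{equation}
The shift cannot be observed up to time $t$, so $P_t\ve{d}_+=P_t\ve{d}_-$. The cross terms thus cancel when we average over the sign:
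\begin{equation}
\tfrac12\sum_\pm J(\ve{\xi}\pm\varrho g)=\tfrac12\sum_\pm\|\ve{z}_*+\ve{d}_\pm\|^2+\varrho^2\|P_tUg\|^2 .
\end{equation}
With probability at least $1-\frac15-2e^{-2}>\frac12$, we have $J_*\ge m-2\sigma$ and both $\|\ve{z}_*+\ve{d}_\pm\|^2\ge J_*-4\lambda$. Also $4\lambda\le3\sigma$. So for one of the signs, $J(\ve{\xi}\pm\varrho g)$ is at least
\begin{equation}
q_0=m-5\sigma+\varrho^2\|P_tUg\|^2
\end{equation}
with probability at least $1/4$. The Neyman--Pearson lemma for a Gaussian shift of length $\varrho$ then gives
\begin{equation}
\pr(J\ge q_0)\ge\Phi\big(\Phi^{-1}(\tfrac14)-\varrho\big)>\Phi(-1-\varrho)=\delta .
\end{equation}
Hence $q\ge q_0$, and the supremum over $t$ and $g$ gives \eqref{eq:LowC}.

For \eqref{eq:LowD}, put $\theta=\sqrt{p'}/(2\sigma)$ and $Y=e^{\theta(J_*-m)}$. As $8\theta\lambda\le1$, Theorem~\ref{th:Quadratic} gives $\ex[Y]\ge e^{p'/8}$ and $\ex[Y^2]\le e^{p'}$. By the Paley--Zygmund inequality, $Y\ge e^{p'/8}/2$ with probability at least $e^{-3p'/4}/4$. On that event
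\begin{equation}
J_*-m\ge\sigma\sqrt{p'}\Big(\frac14-\frac{2\ln2}{p'}\Big)\ge\frac3{16}\sigma\sqrt{p'} .
\end{equation}
Except with probability $e^{-p'}$, Theorem~\ref{th:Pathwise} gives
\begin{equation}
J\ge J_*-2\lambda p'\ge J_*-\sigma\sqrt{p'}/16 .
\end{equation}
Since $e^{-3p'/4}/4-e^{-p'}>e^{-p'}\ge\delta$, the claim follows.
\end{pf}

The tail of $J_*$ is governed by $\lambda$, while the unavoidable tail is governed by $\gamma^2$. Theorem~\ref{th:Log} shows that $\lambda$ can far exceed $\gamma^2$ only if the mean cost is enormous. This leads to our main guarantee.

\begin{thm}\label{th:Ratio}
Let $\delta\le1/2$. Every admissible controller satisfies
\begin{equation}\label{eq:Ratio}
\bar q_\delta(J_*)\le\Big(1+\frac{5+\sqrt{2p}}{\zeta}\,\ell_0\Big)^2q_\delta(J),
\end{equation}
where $\ell_0=\min\{5+\frac2\pi\ln(1+\zeta),\,5n\}$.
\end{thm}
\begin{pf}
Write $q=q_\delta(J)$. Theorem~\ref{th:Quadratic} gives $\sigma^2\le4\lambda m$, so \eqref{eq:LowB} implies $(\sqrt m-2\sqrt\lambda)^2\le q+7\lambda$. Hence
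\begin{equation}\label{eq:MeanBound}
\sqrt m\le\sqrt q+5\sqrt\lambda .
\end{equation}
Put $\bar\gamma=\sqrt q/\zeta$ and $\ell=\sqrt\lambda/\bar\gamma$. By \eqref{eq:LowA} we have $\bar\gamma\ge\gamma$, so Theorem~\ref{th:Dimension} gives $\ell\le5n$. By \eqref{eq:MeanBound} we have $\tr M/\bar\gamma^2\le(\zeta+5\ell)^2$, so Theorem~\ref{th:Log} with $k=1$ gives
\begin{equation}\label{eq:SelfBound}
\ell\le3+\tfrac2\pi\ln(1+\zeta+5\ell).
\end{equation}
The left side minus the right side increases for $\ell\ge1$. At $\ell=5+\frac2\pi\ln(1+\zeta)$ it is positive, because there
\begin{equation}
1+\zeta+5\ell\le26+5\zeta<e^\pi(1+\zeta),
\end{equation}
using $\zeta>0.67$. Therefore $\ell\le\ell_0$. Theorem~\ref{th:Quadratic} and \eqref{eq:MeanBound} finally give
\begin{equation}
\bar q_\delta(J_*)^{1/2}\le\sqrt m+\sqrt{2p\lambda}\le\sqrt q+(5+\sqrt{2p})\,\ell\bar\gamma ,
\end{equation}
and \eqref{eq:Ratio} follows.
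\end{pf}

On a long horizon the mean dominates both sides of \eqref{eq:Ratio}. The relevant quantity is then the reserve that must be kept on top of $m$. For small $\delta$ it obeys the same law.

\begin{thm}\label{th:Excess}
There are constants $\delta_0,c>0$ and a function $\varepsilon(\delta)$ that tends to zero as $\delta\to0$, none depending on the system, with the following property. For $\delta\le\delta_0$, every admissible controller satisfies
\begin{equation}
\frac{\bar q_\delta(J_*)-m}{q_\delta(J)-m}\le\min\Big\{(1+\varepsilon(\delta))\frac{(\ln p)^2}{\pi^2},\ cn^2\Big\},
\end{equation}
and the denominator is positive.
\end{thm}
\begin{pf}
All $o(\cdot)$ and $O(\cdot)$ terms below refer to $p\to\infty$ and are uniform over systems and controllers. Put $\beta=\sigma/(\lambda\sqrt p)$ and $\Lambda=\lambda/\gamma^2\ge1$. By Theorem~\ref{th:Quadratic}, the numerator is at most $p\lambda(2+\sqrt2\beta)$. We bound the ratio in two overlapping ranges of $\beta$.

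First let $\beta\ge(\ln p)^{-1/2}$. For large $p$ we may apply \eqref{eq:LowD} with $p'=p\min(1,\beta/32)^2$. The denominator is then at least $p\lambda\beta\min(1,\beta/32)/8$, so the ratio is $O(1+\beta^{-2})$.

Next let $\beta\le1$. Then $\tr(M^2)/\gamma^4\le p\Lambda^2$, and Theorem~\ref{th:Log} with $k=2$ gives
\begin{equation}
\sqrt\Lambda\le3+\tfrac1\pi\ln(1+p)+\tfrac2\pi\ln\Lambda .
\end{equation}
It follows that $\Lambda\le(1+o(1))\pi^{-2}(\ln p)^2$. In particular $\sigma\le\sqrt p\,\Lambda\gamma^2=o(p)\gamma^2$. By \eqref{eq:LowC} the denominator is at least $(2-o(1))p\gamma^2$, so the ratio is at most $(1+o(1))(1+\beta)\Lambda$.

To get the first bound, use the second estimate for $\beta\le(\ln p)^{-1/2}$. For larger $\beta$, the first estimate gives $O(\ln p)$. To get the second bound, split at $\beta=1$ instead and use $\Lambda\le25n^2$ from Theorem~\ref{th:Dimension}.
\end{pf}

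\section{Application to worst-case systems}\label{s:Worst}

We now show that the margins are attained, already by state-feedback problems with one input and one noise source. For a function $g$ on the imaginary axis, $\|g\|_{L^k}$ is taken with respect to $d\omega/(2\pi)$.

Let $f(s)$ be a real, stable, strictly proper rational function of degree $n$. For a real number $c$, define
\begin{equation}\label{eq:R}
r(s)=f(-s)-cf(s).
\end{equation}
Take a minimal realization $f(-s)=B^T(sI-A_\alpha)^{-1}G$ in which $(-A_\alpha,B^T)$ has observability Gramian $I$. That is,
\begin{equation}\label{eq:Gramian}
A_\alpha+A_\alpha^T=BB^T .
\end{equation}
For $\alpha<0$ and $\nu>1$, consider system \eqref{eq:System} with
\begin{align}
&A=A_\alpha-\alpha I,\quad \ve{w}=Gw_1,\quad \ve{x}_0=0,\nonumber\\
&Q=(\nu^2-\nu)BB^T,\quad R=1,\quad T=\infty,
\end{align}
where $w_1$ is a standard scalar Brownian motion. The matrix $\nu I$ solves the Riccati equation
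\begin{equation}
A_\alpha^TX+XA_\alpha+Q-XBB^TX=0 .
\end{equation}
For $\nu$ near $1$ it is stabilizing, since $A_\alpha-BB^T=-A_\alpha^T$ is stable. As $(Q,A_\alpha)$ is observable, the LQG controller is $u=-\nu B^T\ve{x}$.

The competitor is $u=-B^T\ve{x}+u_1$, where $e^{\alpha t}u_1$ is the output of the filter $cf(s)$ driven by $e^{\alpha t}\dot w_1$. It is linear and has zero mean, because $w_1$ can be recovered from the state.

By \eqref{eq:Gramian}, the function $\Theta(s)=1-B^T(sI+A_\alpha^T)^{-1}B$ equals $\det(sI-A_\alpha)/\det(sI+A_\alpha^T)$, so it has modulus one on the imaginary axis. It also satisfies
\begin{equation}
\Theta(s)f(-s)=B^T(sI+A_\alpha^T)^{-1}G .
\end{equation}
The transfer function from $e^{\alpha t}\dot w_1$ to $e^{\alpha t}u$ is therefore $-\Theta r$ for the competitor. For the LQG controller it tends to $-\Theta(s)f(-s)$ as $\nu\downarrow1$, while the state weight $Q$ tends to zero.

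Let $Z_g$ be the operator that multiplies $\phi\in L^2[0,\infty)$ by $e^{\alpha t}$ and then applies the Fourier multiplier $g(i\omega)$. The operator $Z_g^*Z_g$ has kernel $e^{\alpha(t_1+t_2)}k_g(t_1-t_2)$, where $k_g$ is the inverse Fourier transform of $|g|^2$. As $\nu\downarrow1$, the closed-loop operators converge in Hilbert--Schmidt norm. The quadratic forms $J_*$ and $J$ are thus given, in the limit, by $Z_f^*Z_f$ and $Z_r^*Z_r$. Directly from the definition and the kernel we find
\begin{align}
\|Z_g\|&\le\|g\|_{L^\infty},\qquad \|Z_g\|_2^2=\frac{\|g\|_{L^2}^2}{2|\alpha|},\label{eq:ZNorms}\\
\|Z_g^*Z_g\|_2^2&=\frac1{4|\alpha|}\int_{-\infty}^\infty e^{2\alpha|t|}k_g(t)^2\,dt .\label{eq:ZFour}
\end{align}

\begin{thm}\label{th:SharpVariance}
The constants $4$ and $\frac12$ in Theorem~\ref{th:Variance} cannot be improved.
\end{thm}
\begin{pf}
Let $\nu\downarrow1$ and then $\alpha\uparrow0$. By \eqref{eq:ZFour} and Plancherel's theorem,
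\begin{equation}\label{eq:VarianceLimit}
\va[J]/\va[J_*]\to\|r\|_{L^4}^4/\|f\|_{L^4}^4 .
\end{equation}
We use the classical extremal family for the Riesz projection: $f(s)=(1+s)^{-\beta}$ with $\frac14<\beta<1$, and $c=1/\sqrt2$. Then
\begin{equation}
|r(i\omega)|^2=|f(i\omega)|^2\big(\tfrac32-\sqrt2\cos(2\beta\arctan\omega)\big).
\end{equation}
As $\beta\downarrow\frac14$, the normalized measure $|f|^4d\omega$ escapes to $|\omega|=\infty$, where the last factor tends to $\frac12$. So the right side of \eqref{eq:VarianceLimit} tends to $\frac14$.

This $f$ is not rational, but
\begin{equation}
f(s)=\frac{\sin\pi\beta}{\pi}\int_0^\infty\frac{t^{-\beta}}{s+1+t}\,dt .
\end{equation}
The integral converges absolutely in $L^4$, since the $L^4$ norm of $(s+1+t)^{-1}$ is proportional to $(1+t)^{-3/4}$. Riemann sums therefore give real, stable, strictly proper rational functions that approximate $f$ in $L^4$. This shows that $4$ is optimal. A better covariance bound would imply a better variance bound, so $\frac12$ is optimal too.
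\end{pf}

For the threshold, let $\rho_n(\delta)$ be the supremum of $q_\delta(J_*)/q_\delta(J)$ over all problems with $m>0$ and at most $n$ states, and over all admissible controllers.

\begin{thm}\label{th:SharpTail}
As $\delta\to0$,
\begin{equation}\label{eq:Law}
\sup_n\rho_n(\delta)=(1+o(1))\,\frac{(\ln\ln(1/\delta))^2}{\pi^2}.
\end{equation}
There are also universal constants $c_1,c_2>0$ such that, for all $n\ge1$ and $\delta\le1/2$,
\begin{equation}\label{eq:Order}
c_1\le\frac{\rho_n(\delta)}{\min\{n,\ln(e+p)\}^2}\le c_2 .
\end{equation}
Both statements remain true with $\bar q_\delta$ in place of $q_\delta$. Statement \eqref{eq:Law} also remains true with $q_\delta-m$ or $\bar q_\delta-m$ in place of $q_\delta$, for problems with $\sigma>0$.
\end{thm}
\begin{pf}
The upper bounds follow from Theorems~\ref{th:Ratio} and~\ref{th:Excess}. For the lower bounds, take $h>0$, $0<\varepsilon<1$, $\alpha=-\varepsilon^2$, $c=1$ and
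\begin{equation}
f(s)=\sum_{j=1}^n\frac{e^{hj}}{s+e^{hj}} .
\end{equation}
The function $\operatorname{sech}$ is unimodal, with maximum $1$ and integral $\pi$. Hence
\begin{equation}
|r(i\omega)|=\sum_{j=1}^n\operatorname{sech}(\ln|\omega|-hj)\le1+\frac\pi h .
\end{equation}
Moreover $\|r\|_{L^2}=\sqrt2\|f\|_{L^2}\le ne^{hn/2}$. Theorem~\ref{th:Quadratic} and \eqref{eq:ZNorms} show that, in the limit $\nu\downarrow1$,
\begin{equation}
\bar q_\delta(J)^{1/2}\le\frac{ne^{hn/2}}{\sqrt2\,\varepsilon}+\sqrt{2p}\Big(1+\frac\pi h\Big).
\end{equation}
For the LQG controller we have $q_\delta(J_*)\ge\zeta^2\lambda$, because $J_*$ dominates $\lambda$ times a squared standard normal variable. To bound $\lambda$, take $\phi(t)=e^{-(\varepsilon-\varepsilon^2)t}$ and $\psi(t)=e^{-\varepsilon t}$ on $t\ge0$. Then $\langle\psi,Z_f\phi\rangle=f(\varepsilon)\|\psi\|^2$, and so
\begin{equation}
\|Z_f\|\ge f(\varepsilon)\sqrt{1-\varepsilon}\ge(1-\varepsilon)^2n .
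\end{equation}
In the limit $\nu\downarrow1$ we obtain
\begin{equation}\label{eq:LowerRatio}
\sqrt{\frac{q_\delta(J_*)}{\bar q_\delta(J)}}\ge\frac{\zeta}{\sqrt{2p}}\,\frac{(1-\varepsilon)^2n}{1+\frac\pi h+\frac{ne^{hn/2}}{2\varepsilon\sqrt p}} .
\end{equation}
Choose $n=\lfloor(1-\varepsilon)h^{-1}\ln p\rfloor$. The last term of the denominator vanishes as $p\to\infty$, so the right side is asymptotic to $(1-\varepsilon)^3\ln p/(\pi+h)$. Letting $\varepsilon$ and $h$ tend to zero proves \eqref{eq:Law}.

For \eqref{eq:Order}, take $h=1$ and $\varepsilon=\frac12$, and use $\min\{n,\lfloor\frac12\ln p\rfloor\}$ states. The denominator in \eqref{eq:LowerRatio} is then bounded, and $\zeta/\sqrt{2p}$ is bounded away from zero. If $\ln p<2$, the trivial bound $\rho_n\ge1$ suffices.

Since \eqref{eq:LowerRatio} compares $q_\delta(J_*)$ with $\bar q_\delta(J)$, it covers both risk measures. Finally, subtracting $m$ from both terms of a ratio larger than one only increases it, provided both stay positive. Theorem~\ref{th:Excess} guarantees this for small $\delta$.
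\end{pf}

\section{Numerical evaluation}\label{s:Numerical}

The smallest system of Section~\ref{s:Worst} can be evaluated in closed form. Take $f(s)=1/(s+1)$, so that the plant has one state, and let $\nu\downarrow1$ and $\alpha\uparrow0$. Evaluating the $L^2$ and $L^4$ norms of \eqref{eq:R} gives
\begin{align}
\frac{\ex[J]}{\ex[J_*]}&\to1+c^2,\\
\frac{\va[J]}{\va[J_*]}&\to\frac{5(1-c)^4+2(1-c^2)^2+(1+c)^4}{8}.
\end{align}
For $c=1/4$ these limits are $17/16$ and $185/256$. Raising the mean by about $6\%$ thus removes about $28\%$ of the variance. This is the kind of trade-off reported in \cite{Bijl,Teng}. By Theorem~\ref{th:Variance}, no linear controller with the same mean input removes more than $75\%$, on this system or any other.

\section{Conclusions}\label{s:Conclusions}

The LQG controller comes with guarantees on risk, although it is not designed for them. Among linear controllers with the same mean input, its cost standard deviation is within a sharp factor two of the minimum. Among all admissible controllers, its worst-case loss in the cost threshold grows like $(\pi^{-1}\ln\ln(1/\delta))^2$. To lose a factor $\rho$ in the threshold, the system needs a number of states at least of order $\sqrt\rho$, and the risk level must be doubly exponentially small in $\sqrt\rho$.

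The results assume Gaussian noise and an exact model. We do not claim that the constant $12$ in Theorem~\ref{th:Nonlinear} is optimal. The explicit factor in Theorem~\ref{th:Ratio} is conservative at moderate risk levels, and our proof of Theorem~\ref{th:Excess} gives a very small $\delta_0$. Finding the exact worst case at practical values of $\delta$ remains open.

\appendix

\section{Causal structure of the closed loop}\label{s:Causal}

Let $\cD$ be the class of random elements of $\cM_0$ whose restriction to $[0,t]$ is $\cY_t$-measurable for every $t$. Because $R>0$, the signals of the admissible controllers are exactly $\ve{z}_*+\ve{d}$ with $\ve{d}\in\cD$. The weighted signals $e^{\alpha t}\ve{x}$ and $e^{\alpha t}\ve{u}$ obey a time-invariant system, so the delay operator $S_\varepsilon$ maps $\cM_t$ into $\cM_{t+\varepsilon}$. (We set $\cM_t=\{0\}$ for $t\ge T$.)

\begin{thm}\label{th:Structure}
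The following statements hold.

(i) The projections $P_t$ and $\Pi_t$ are increasing and strongly continuous on $[0,T]$.

(ii) For $\ve{d}\in\cD$, we have $P_0\ve{d}=0$, and $P_t\ve{d}$ is $\cY_t$-measurable. The centered linear elements of $\cD$ are exactly the signals $L\ve{\xi}$ with $L$ causal.

(iii) The LQG controller exists, is unique and satisfies \eqref{eq:Triangular}. Also, $\tr(U^*L)=0$ for every causal $L$.
\end{thm}
\begin{pf}
The space $\cM_0$ is closed, since convergence of the input implies locally uniform convergence of the state. Furthermore $\cM_t=\cM_0\cap L^2[t,T]$. This gives left continuity of $P_t$, and right continuity follows from $S_\varepsilon\to I$. With state feedback, $\cG_t$ is spanned by $\ve{x}_0-\ve{\mu}_0$ and by $\ve{w}$ up to time $t$. With output feedback, it is spanned by the innovations up to time $t$, which form a Brownian motion \cite{Kailath}. In both cases $\Pi_t$ is continuous. This proves (i).

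Taking complements shows that $\cH_t$ is the closure of $\cH_0+L^2[0,t]$. For $k\in\cH_t$, the number $\langle k,\ve{d}\rangle$ is hence a limit of linear functionals of the restriction of $\ve{d}$ to $[0,t]$. Together with $L^2[0,t]\subseteq\cH_t$, this proves (ii).

The admissible signals with $\ex[J]<\infty$ form a closed affine subspace of $L^2(\pr;\cH)$, which has a unique element $\ve{z}_*$ of least norm. Projecting an input onto the affine functions of $\ve{\xi}$ preserves admissibility and does not increase $\ex[J]$. So $\ve{z}_*=b+U\ve{\xi}$. Optimality means that $\ex\langle\ve{z}_*,\ve{d}\rangle=0$ for all square integrable $\ve{d}\in\cD$. Constant $\ve{d}\in\cM_0$ give $b\in\cH_0$. The choice $\ve{d}=\langle g,\ve{\xi}\rangle k$ with $g\in\cG_t$ and $k\in\cM_t$ gives $U\cG_t\subseteq\cH_t$. The choice $\ve{d}=L\ve{\xi}$ gives $\tr(U^*L)=0$.
\end{pf}

The next theorem says that a competitor rarely beats the LQG controller by much on the same noise. It uses an exponential martingale, in the spirit of the work on pathwise optimality \cite{Belkina}.

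\begin{thm}\label{th:Pathwise}
For every $\ve{d}\in\cD$ and $\ell\ge0$,
\begin{equation}
\pr\big(\|\ve{z}_*+\ve{d}\|^2<J_*-2\lambda\ell\big)\le e^{-\ell}.
\end{equation}
\end{thm}
\begin{pf}
Put $t_j=\min(j\varepsilon,T)$ for $j=0,\dots,N$, and $\ve{d}'=P_{t_N}S_\varepsilon\ve{d}$. Then $P_{t_j}\ve{d}'$ is $\cY_{t_{j-1}}$-measurable. Let $\Delta_j=\Pi_{t_j}-\Pi_{t_{j-1}}$ for $1\le j<N$, and $\Delta_N=I-\Pi_{t_{N-1}}$. By \eqref{eq:Triangular},
\begin{equation}
\langle\ve{z}_*,\ve{d}'\rangle=\sum_{j=1}^N\langle U\Delta_j\ve{\xi},P_{t_j}\ve{d}'\rangle .
\end{equation}
Given $\cY_{t_{j-1}}$, the $j$th term is centered and normal, with variance $\|\Delta_jU^*\ve{d}'\|^2$. For $j<N$ it is $\cY_{t_j}$-measurable. Successive conditioning gives
\begin{equation}
\ex\exp\Big(-\frac{\langle\ve{z}_*,\ve{d}'\rangle}{\lambda}-\frac{\|U^*\ve{d}'\|^2}{2\lambda^2}\Big)=1 .
\end{equation}
Since $\|U^*\ve{d}'\|^2\le\lambda\|\ve{d}'\|^2$, it follows that
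\begin{equation}
\ex\exp\Big(\frac{J_*-\|\ve{z}_*+\ve{d}'\|^2}{2\lambda}\Big)\le1 .
\end{equation}
Let $N\to\infty$ and then $\varepsilon\to0$. By Fatou's lemma the same bound holds for $\ve{d}$, and Markov's inequality gives the claim.
\end{pf}

\begin{thm}\label{th:Rank}
For every $t$, the operator $(P_t-P_0)U(\Pi_T-\Pi_t)$ has rank at most $2n$.
\end{thm}
\begin{pf}
It suffices to show that $\langle k,Ug\rangle=0$ whenever $k\in\cM_0\ominus\cM_t$ and $g\in\cG_T\ominus\cG_t$ each satisfy $n$ suitable linear conditions.

We require that the trajectory behind $k$ has state zero at time $t$. The part of $k$ after time $t$ then lies in $\cM_t$, so it vanishes. Hence $U^*k$ lies in the space $\mathcal N_t$ spanned by $\ve{x}_0-\ve{\mu}_0$ and the noises up to time $t$.

We also require that $g$ is uncorrelated with $\ve{x}^0(t)$. Then $g$ is orthogonal to the space $\mathcal S_t\subseteq\mathcal N_t$ spanned by $\cG_t$ and the centered components of $\ve{x}^0(t)$. By the Markov property, $\cG_T\subseteq\mathcal S_t\oplus\mathcal N_t^\perp$. So $g\perp\mathcal N_t$, and $\langle k,Ug\rangle=0$.
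\end{pf}

\section{Properties of triangular operators}

The first result rests on the vanishing trace of a squared Volterra operator, a device taken from \cite{GohbergKrein}.

\begin{thm}\label{th:Trace}
For every causal $L$,
\begin{equation}
\|(U+L)U^*\|_2^2\ge\frac{\kappa^2}{2}+\Big(\|LU^*\|_2-\frac\kappa{\sqrt2}\Big)^2 .
\end{equation}
\end{thm}
\begin{pf}
The operator $K=UL^*$ annihilates $\cH_0$ and leaves every $\cH_t$ invariant. For a partition of $[0,T]$, put $E_j=P_{t_j}-P_{t_{j-1}}$. Block triangularity gives
\begin{equation}
|\tr(K^2)|=\Big|\sum_j\tr\big((E_jKE_j)^2\big)\Big|\le\sum_j\|E_jKE_j\|_2^2 .
\end{equation}
The right side tends to zero as the partition is refined. For rank-one operators this follows from the continuity of $P_t$, and it extends to all Hilbert--Schmidt operators by density. So $\tr(K^2)=0$, and $\|K+K^*\|_2=\sqrt2\|K\|_2$. As $UU^*$ is symmetric with $\|UU^*\|_2=\kappa$, we get
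\begin{align}
\|UU^*+K^*\|_2^2&=\kappa^2+\tr\big(UU^*(K+K^*)\big)+\|K\|_2^2\nonumber\\
&\ge\kappa^2-\sqrt2\,\kappa\|K\|_2+\|K\|_2^2 .
\end{align}
Completing the square gives the result.
\end{pf}

For the other two results, define $U'=(I-P_0)U\Pi_T$. It satisfies $U'\Pi_0=0$, $U'\cG_t\subseteq\cH_t$ and $\|P_tU'(I-\Pi_t)\|\le\gamma$. Both $P_0U$ and $U(I-\Pi_T)$ have norm at most $\gamma$, so orthogonality gives
\begin{equation}\label{eq:Core}
\lambda\le2\gamma^2+\|U'\|^2 .
\end{equation}
We use Arveson's distance formula \cite{Arveson} in the following form. Given an $N\times N$ operator matrix $(Y_{ij})$, there is an operator matrix $X$ with $X_{ij}=Y_{ij}$ for all $i<j$, whose norm is the largest norm of the corners $(Y_{ij})_{i\le l<j}$, $1\le l<N$. The cotangent formula below is from \cite{Mathias}, and partitioning by equal mass is as in \cite{Christ}.

\begin{thm}\label{th:Log}
Let $\bar\gamma\ge\gamma$ be positive and $k\in\{1,2\}$. With $N=\lceil\tr(M^k)/\bar\gamma^{2k}\rceil$ we have
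\begin{equation}
\sqrt\lambda\le\bar\gamma\Big(3+\frac{\ln N}{\pi}\Big).
\end{equation}
\end{thm}
\begin{pf}
By continuity we can partition $[0,T]$ into $N$ intervals such that $\Delta_j=\Pi_{t_j}-\Pi_{t_{j-1}}$ satisfies $\tr(\Delta_jM^k)\le\bar\gamma^{2k}$. A unit vector $g$ in the range of $\Delta_j$ has $\langle g,Mg\rangle^k\le\langle g,M^kg\rangle\le\bar\gamma^{2k}$. Hence $\|U\Delta_j\|\le\bar\gamma$.

The blocks $(P_{t_i}-P_{t_{i-1}})U'\Delta_j$ represent $U'$ as an upper triangular matrix. Its diagonal part has norm at most $\bar\gamma$, and so do its corners. Its strictly upper part is therefore that of some $X$ with $\|X\|\le\bar\gamma$. This part equals $\frac12(X-\operatorname{diag}X+X^s)$, where $X^s_{ij}=\operatorname{sgn}(j-i)X_{ij}$.

With $\theta_l=(2l-1)\pi/N$, every integer $|j|<N$ satisfies
\begin{equation}
\operatorname{sgn}(j)=\frac1N\sum_{l=1}^N\cot(\theta_l/2)\sin(j\theta_l).
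\end{equation}
To see this for $j>0$, write each summand as $1+\cos j\theta_l+2\sum_{0<i<j}\cos i\theta_l$ and note that the cosines sum to zero over $l$. Multiplying $X_{ij}$ by $\sin((j-i)\theta)$ does not increase the norm, because the result is a combination of two unitary transforms of $X$ with coefficients of modulus $\frac12$. Thus
\begin{equation}
\|X^s\|\le\frac{\bar\gamma}N\sum_{l=1}^N|\cot(\theta_l/2)|\le\frac{4\bar\gamma}\pi\Big(1+\frac{\ln N}2\Big),
\end{equation}
where we used symmetry and $\cot\theta\le1/\theta$. Altogether $\|U'\|\le\bar\gamma(2+\frac2\pi+\frac1\pi\ln N)$. Since $2+(2+\frac2\pi)^2<9$, the claim follows from \eqref{eq:Core}.
\end{pf}

The last result adapts the bound by twice the sum of the Hankel singular values \cite{Glover} to our setting, which is not stationary.

\begin{thm}\label{th:Dimension}
We have $\sqrt\lambda\le5n\gamma$.
\end{thm}
\begin{pf}
By Theorem~\ref{th:Rank}, $\|P_tU'(I-\Pi_t)\|_1\le2n\gamma$. Take unit vectors $k\perp\cH_0$ and $g\in\cG_T\ominus\cG_0$. Choose partitions $(r_i)$ and $(s_j)$ of $[0,T]$ into $N$ intervals such that
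\begin{equation}
k_i=\sqrt N(P_{r_i}-P_{r_{i-1}})k,\quad g_j=\sqrt N(\Pi_{s_j}-\Pi_{s_{j-1}})g
\end{equation}
are unit vectors. Both families are orthonormal, and
\begin{equation}
\langle k,U'g\rangle=\frac1N\sum_{i,j}\langle k_i,U'g_j\rangle .
\end{equation}
Terms with $s_j\le r_{i-1}$ vanish. Fewer than $2N$ pairs of intervals overlap, and they contribute at most $\sqrt{2/N}\,\|U'\|_2$ in total.

The remaining pairs have $r_i\le s_{j-1}$. We group them by the value of $i+j$, which gives fewer than $2N$ groups. Within a group, let $t$ be the largest $r_i$. All of its pairs have $k_i\in\cH_t$ and $g_j\perp\cG_t$, and no index occurs twice. The sum of $|\langle k_i,U'g_j\rangle|$ over the group is hence at most $\|P_tU'(I-\Pi_t)\|_1$. Letting $N\to\infty$ gives $\|U'\|\le4n\gamma$. Now apply \eqref{eq:Core}.
\end{pf}

\section{Quadratic forms of Gaussian variables}

The following facts are standard (see for instance \cite{Bijl,Laurent}). They do not use the optimality of $U$, and so apply to the cost of any linear controller.

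\begin{thm}\label{th:Quadratic}
For $b'\in\cH$ and a Hilbert--Schmidt operator $Z$, the covariance of $\|b+U\ve{\xi}\|^2$ and $\|b'+Z\ve{\xi}\|^2$ is
\begin{equation}\label{eq:Covariance}
2\|ZU^*\|_2^2+4\langle U^*b,Z^*b'\rangle .
\end{equation}
In particular $2\lambda^2\le\sigma^2\le4\lambda m$. For $0<\theta<1/(2\lambda)$,
\begin{equation}\label{eq:Cumulant}
\frac{\theta^2\sigma^2}{2}\le\ln\ex[e^{\theta(J_*-m)}]\le\frac{\theta^2\sigma^2}{2(1-2\theta\lambda)},
\end{equation}
and for $0<\delta<1$,
\begin{equation}\label{eq:UpperTail}
\bar q_\delta(J_*)\le m+\sigma\sqrt{2p}+2p\lambda\le\big(\sqrt m+\sqrt{2p\lambda}\big)^2 .
\end{equation}
\end{thm}
\begin{pf}
Expression \eqref{eq:Covariance} is the Gaussian fourth-moment formula. In a basis that diagonalizes $M$, with eigenvalues $\lambda_i$, the middle term of \eqref{eq:Cumulant} equals
\begin{equation}
\sum_i\Big(-\tfrac12\ln(1-2\theta\lambda_i)-\theta\lambda_i+\frac{2\theta^2a_i^2}{1-2\theta\lambda_i}\Big).
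\end{equation}
Expanding the logarithm gives both bounds. By Jensen's inequality, $\exp(\theta\bar q_\delta(J_*))\le\ex[e^{\theta J_*}]/\delta$. The choice $1/\theta=2\lambda+\sigma/\sqrt{2p}$ then gives \eqref{eq:UpperTail}.
\end{pf}

\end{document}
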